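# Adaptive Supremum Norm Posterior Contraction for Density Derivatives without a Positivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Bayesian estimation of a density on the unit interval and of its derivatives when the smoothness is unknown and the density may vanish. We construct a prior on B-spline series of order $q$, which depends on the sample size $n$ and on a parameter $\gamma\in(0,1)$, but not on the true density. For every Hölder smoothness $\alpha\in(\gamma,q]$ and every integer $0\le r<\alpha$, the posterior of the $r$-th derivative contracts in the $L_\infty$-distance at the minimax rate $(\log n/n)^{(\alpha-r)/(2\alpha+1)}$. This holds uniformly over all densities in a Hölder ball, with no lower bound and no condition on the zeros. On the zero set, the density itself is recovered at a polynomially faster rate.

**AMS subject classification** Primary: 62G20, Secondary: 62G07

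**Keywords** adaptation · B-spline · density derivative · posterior contraction rate · supremum norm · vanishing density

## 1 Introduction

Modes, inflection points and regions of monotonicity of a density are read from its derivatives. Their locations are unknown, so error bounds that hold uniformly over the domain are of particular interest. Over a Hölder ball of smoothness $\alpha$, the minimax rate for the $r$-th derivative in the supremum norm is
$$\epsilon_{n,r}=(\log n/n)^{(\alpha-r)/(2\alpha+1)};$$
see Stone (1983). Kernel estimators attain this rate whether or not the density vanishes.

Shen and Ghosal (2017) studied the Bayesian version of the problem with B-spline series priors. Using the tests of Giné and Nickl (2011), they obtained in their Theorem 1 the rate $\epsilon_{n,r}$ in $L_2$ and the rate $\epsilon_{n,r}(n\epsilon_{n,0}^2)^{1/2}$ in $L_\infty$. The latter is suboptimal by a power of $n$, and does not tend to zero when $\alpha-r\le1/2$. Their theorem requires $\alpha$ to be known and the density to be bounded away from zero. They raised the optimal $L_\infty$-rate and adaptation as open problems.

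Optimal supremum norm rates are available for other priors. Castillo (2014) treated log-density priors with known smoothness. Adaptive rates were obtained by Hoffmann et al (2015) for a sieve prior with $\alpha>1/2$, and by Castillo and Mismer (2021) for Pólya trees with $\alpha\le1$. The closest result is that of Naulet (2022). His spike-and-slab wavelet prior adapts at the minimax rate for $\alpha>1/2$, also for derivatives, and loses a logarithmic factor for smaller $\alpha$. Recently Dolera et al (2026) obtained minimax rates in Sobolev norms for Gaussian log-density priors of matching smoothness. All these results concern densities bounded away from zero. Luo and Luo (2026) allow densities without a lower bound, but work in the Hellinger distance. For derivatives in regression, see Yoo and Ghosal (2016) and Yoo et al (2017).

Zeros cause a real difficulty. Near a zero the likelihood is very sensitive to small absolute errors, and it rewards narrow corrections whose derivatives are large. Passing to the logarithm or the square root does not preserve the Hölder class (see Ray and Schmidt-Hieber, 2017, for roots).

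In this paper we remove the loss in the $L_\infty$-rate, the knowledge of $\alpha$ and the lower bound simultaneously. We give one B-spline prior whose posterior contracts at the rate $\epsilon_{n,r}$ in $L_\infty$ for all $r<\alpha$ and all $\alpha\in(\gamma,q]$, where $\gamma$ may be chosen arbitrarily small and $q$ arbitrarily large. To our knowledge, no minimax supremum norm contraction rate for derivatives was known over the full Hölder ball of densities, even for known $\alpha$. The result is univariate, and it uses a new prior on the spline coefficients. We show that some change of prior is necessary: the log-spline and Dirichlet priors considered by Shen and Ghosal (2017) cannot attain the rate at a quadratic zero when $\alpha>2$ and $q\ge4$.

Several ingredients are borrowed. The prior combines hierarchical B-spline refinement (Forsey and Bartels, 1988) with spike-and-slab weights. Comparing configurations that differ in a set of coefficients follows Hoffmann et al (2015) and Naulet (2022). The Poisson form of the density likelihood appears in Silverman (1982), and the bracketing bound is in the spirit of Wong and Shen (1995). Our iteration over nested intervals is modelled on the regularity theory of quasi-minima (Giaquinta and Giusti, 1984), and our interpolation nodes are weighted Fekete points (Saff and Totik, 1997).

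Section 2 fixes notation. Section 3 contains the prior and the main theorem, and Section 4 treats the behavior at zeros. Section 5 is a discussion, and all proofs are in Section 6.

## 2 Notation

For $\alpha>0$ put $k=\lceil\alpha\rceil-1$. For $L\ge1$, let $\mathcal P(\alpha,L)$ be the set of probability densities $p$ on $[0,1]$ with
$$\max_{0\le r\le k}\|p^{(r)}\|_\infty\le L,\qquad |p^{(k)}(x)-p^{(k)}(y)|\le L|x-y|^{\alpha-k}.$$
The observations $X_1,\dots,X_n$ are i.i.d. with density $p_0$. We write $E_0$ for expectation under $p_0$ and $\Pi_n$ for the posterior. Put $\tau_n=\log n/n$ and $\delta_j=2^{-j}$. A *cell* of level $j$ is an interval $[i\delta_j,(i+1)\delta_j]\subset[0,1]$ with integer $i$.

For an interval $I$ and functions $u>0$, $v\ge0$ on $I$, define
$$H_I^2(u,v)=\int_I(\sqrt u-\sqrt v)^2,\qquad \chi_I^2(u)=\int_I\frac{(u-p_0)^2}{u},$$
$$\ell_I(u)=\sum_{i:X_i\in I}\log\frac{u}{p_0}(X_i)-n\int_I(u-p_0).$$
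Note that $H^2_I(u,p_0)\le\chi^2_I(u)$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. These may depend on $\alpha$, $L$ and the constants $q,\gamma,\Lambda,\kappa$ introduced below, and on nothing else.

## 3 Density functions of unknown smoothness

Fix an integer $q\ge2$ and $\gamma\in(0,1)$. Let $J$ be the largest integer with $\delta_J^{1+2\gamma}\ge\tau_n$. Let $B$ be the cardinal B-spline of order $q$, supported on $[0,q]$. For $\lambda=(j,i)$ in
$$\mathcal D=\{(j,i):0\le j\le J,\ -q<i<2^j\},$$
call $j$ the level of $\lambda$ and set
$$B_\lambda(x)=B(2^jx-i),\qquad \delta_\lambda=\delta_j,\qquad I_\lambda=[i\delta_j,(i+q)\delta_j]\cap[0,1].$$
Thus $\delta_\lambda\le|I_\lambda|\le q\delta_\lambda$. The B-splines of each level are nonnegative and sum to one on $[0,1]$.

A spline of level $j$ with coefficients $\theta_{j,i}$ is also a spline of level $j+1$, whose coefficient at $(j+1,t)$ is
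$$\sum_{i:\,0\le t-2i\le q}2^{1-q}\binom q{t-2i}\theta_{j,i}.\tag{1}$$
This is a weighted average. We call the indices $(j,i)$ occurring in it the *parents* of $(j+1,t)$. Their intervals contain $I_{(j+1,t)}$. For these standard facts see Schumaker (2007).

A *configuration* $\omega$ consists of a set $S\subset\mathcal D$ of *active* indices and real values $\xi_\lambda$, $\lambda\in S$. It determines coefficients level by level. If $\lambda$ is active, then $\theta_\lambda=\xi_\lambda$. Otherwise $\theta_\lambda=1$ at level $0$, and $\theta_\lambda$ is the average (1) of its parents at higher levels. Put
$$f_j=\sum_i\theta_{j,i}B_{j,i},\qquad f=f_J,\qquad F=\int_0^1f,\qquad p=f/F.$$
With $f_{-1}=1$, each difference $f_j-f_{j-1}$ is a combination of the active B-splines of level $j$. The density $p$ is a B-spline series with the identity link. At a knot, its derivative of order $q-1$ may be given either one-sided value.

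Given a constant $\Lambda$ and a probability density $\pi$ on $\mathbb R$, define the prior by
$$d\Pi(\omega)\propto \mathbf 1\{f>0\text{ on }[0,1]\}\;F^ne^{-nF}\prod_{\lambda\in S}e^{-w_\lambda(f)}\pi(\xi_\lambda)\,d\xi_\lambda,\tag{2}$$
where
$$w_\lambda(f)=\Lambda\log n\left\{1+\frac1{\delta_\lambda}\int_{I_\lambda}\frac{dx}{f(x)+\delta_\lambda^\gamma}\right\}.$$
The prior is proper, since $F^ne^{-nF}$ is bounded and $S=\emptyset$ has positive weight.

*Remark 1* The factor $F^ne^{-nF}$ favors $F\approx1$ and makes the posterior weight local in $f$. The coefficients may be negative, as only $f$ is required to be positive. Where $f$ is of order one, an active index costs a power of $n$, as in a usual spike-and-slab prior. Where $f$ is small, the cost grows with the resolution. This rules out narrow corrections at zeros.

The approximation property we need is a bound on the *relative* error. It holds however small the function becomes on parts of the interval.

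**Lemma 1** *Let $u>0$ be $k$ times differentiable on a compact interval $W$ of length $h$, with $|u^{(k)}(x)-u^{(k)}(y)|\le L|x-y|^{\alpha-k}$. If $M=\max_Wu\ge2Lh^\alpha$, then some polynomial $g$ of degree at most $k$ satisfies*
$$|g(y)-u(y)|\le 2(k+1)\frac{Lh^\alpha}{M}\,u(y),\qquad y\in W.$$

Our conditions are as follows.

(A1) $\gamma<\alpha\le q$.

(A2) $\Lambda\ge8(q+4)^2$ is a fixed constant.

(A3) For some $\kappa>0$ and all large $n$, $\pi(t)\ge n^{-\kappa}$ on $[-n,n]$.

Condition (A3) holds for the Cauchy density and for the uniform density on $[-n,n]$. Neither $\alpha$ nor $L$ enters the prior.

**Theorem 1** *Under (A1)–(A3), for every $L\ge1$ there is a constant $C$ such that, for all large $n$,*
$$\sup_{p_0\in\mathcal P(\alpha,L)}E_0\,\Pi_n\Big[\|p^{(r)}-p_0^{(r)}\|_\infty>C\epsilon_{n,r}\text{ for some integer }0\le r<\alpha\Big]\le Cn^{-2}.$$
*In particular, for each $p_0\in\mathcal P(\alpha,L)$ this posterior probability tends to zero almost surely.*

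The $L_2$-norm is dominated by the $L_\infty$-norm, so Theorem 1 also gives the $L_2$-rate of Shen and Ghosal (2017), now adaptively. In $L_\infty$ it removes their factor $(n\epsilon_{n,0}^2)^{1/2}$, which exceeds $n^{1/(4\alpha+2)}$. The true density may have infinitely many zeros, of any orders, or vanish on intervals. Compared with Naulet (2022), the theorem drops positivity, and it has no logarithmic loss for $\gamma<\alpha\le1/2$.

## 4 Zeros of the density function

The same posterior is more accurate where the density vanishes. For $s=1,\dots,\lceil\alpha\rceil$, let
$$\mathcal Z_s=\{x:p_0(x)=\dots=p_0^{(s-1)}(x)=0\}.$$

**Theorem 2** *Under (A1)–(A3), the bound of Theorem 1 also holds for the event that, for some integers $0\le r<s\le\lceil\alpha\rceil$ and some $x\in\mathcal Z_s$,*
$$|p^{(r)}(x)-p_0^{(r)}(x)|>C\,\tau_n^{(\alpha-r)/\{2\alpha+1+\gamma-\min(s,\alpha)\}}.$$

Since $\min(s,\alpha)>\gamma$, these rates are polynomially faster than $\epsilon_{n,r}$. Outside the support of $p_0$, the density is recovered uniformly at the rate $\tau_n^{\alpha/(\alpha+1+\gamma)}$, which is faster than $n^{-1/2}$ when $\alpha>1+\gamma$. Such acceleration was studied for kernel estimators by Patschkowski and Rohde (2016). We do not claim that the exponents in Theorem 2 are optimal.

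The next result shows that positivity cannot simply be dropped for the usual spline priors. The case of nonnegative coefficients is a form of the saturation phenomenon of de Boor and Daniel (1974).

**Proposition 1** *Let $q\ge4$ and $p_0(x)=12(x-1/2)^2$. Consider splines of order $q$ with equally spaced knots of sufficiently small mesh $h$. If $p$ is such a spline with nonnegative B-spline coefficients, or the exponential of such a spline, then $\|p-p_0\|_\infty\ge ch^2$, where $c>0$ depends only on $q$.*

Shen and Ghosal (2017) take $h\asymp\tau_n^{1/(2\alpha+1)}$. With this mesh, every density in either model misses the rate $\epsilon_{n,0}$ when $\alpha>2$, whatever the prior on the coefficients. It also misses their slower $L_\infty$-rate when $\alpha>5/2$.

## 5 Discussion

The proof shows that a typical posterior draw cannot be improved much by a local change. The rest of the argument is deterministic. In particular, it needs no preliminary supremum norm consistency and no quadratic expansion of the likelihood.

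Several questions remain. We have not determined the exact $L_\infty$-rate of the priors of Shen and Ghosal (2017) at positive densities. Our $L_2$-rate, like theirs, contains a logarithmic factor. Lemma 1 and the patching of splines in Lemma 4 are one-dimensional, and we make no claim for several variables. Finally, (A2) is chosen for convenience in the proof, and we have not studied posterior computation.

## 6 Proofs

Throughout, $n$ is large, uniformly in $p_0\in\mathcal P(\alpha,L)$. We use two standard facts, with constants depending only on $q$.

(F1) If $P$ is a polynomial of degree less than $q$ on a compact interval $Q$, then $\sup_Q|P^{(r)}|\lesssim|Q|^{-r}\sup_Q|P|$. Also $|P|\gtrsim\sup_Q|P|$ outside a subset of measure at most $|Q|/4$. These are the Markov and Remez inequalities.

(F2) The $q$ B-splines of level $j$ that are not identically zero on a given cell of that level form a basis of the polynomials of degree less than $q$ there. Hence their coefficients in a spline are bounded by a constant times its supremum on the cell.

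*Proof (Lemma 1)* Choose $x_0,\dots,x_k\in W$ to maximize $\prod_{i<l}|x_i-x_l|/\prod_iu(x_i)$. Let $e_i$ be the Lagrange polynomials of these distinct nodes, and put $\Delta_i=\prod_{l\ne i}|x_i-x_l|$. Replacing $x_i$ by $y$ cannot increase the maximized quantity, so $|e_i(y)|\le u(y)/u(x_i)$.

Let $g=\sum_iu(x_i)e_i$. For any $i$ and any $y$ that is not a node, Newton's formula gives
$$u(y)-g(y)=\big(u[\{x_l\}_{l\ne i},y]-u[x_0,\dots,x_k]\big)\prod_{l\ne i}(y-x_l).$$
Both divided differences are values of $u^{(k)}/k!$. It follows that $|u-g|\le Lh^\alpha\le M/2$, and that
$$|u(y)-g(y)|\le Lh^{\alpha-k}\Delta_i|e_i(y)|\le Lh^{\alpha-k}\frac{\Delta_i}{u(x_i)}\,u(y).$$
Now $M/2\le\max_W|g|\le h^k\sum_iu(x_i)/\Delta_i$. So some $i$ has $\Delta_i/u(x_i)\le2(k+1)h^k/M$, and this $i$ gives the result. ∎

A *grid interval* is a closed subinterval of $[0,1]$ of positive length with endpoints in $\delta_J\mathbb Z$. There are at most $n^2$ of them. Almost surely no observation is a grid point or a zero of $p_0$, so $\ell_I$ is additive over non-overlapping grid intervals. If $u\ge v>0$ on $I$, then
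$$\ell_I(u)\ge\ell_I(v)-n\int_I(u-v).\tag{3}$$

**Lemma 2** *Put $c_0=4q+11$. With probability $1-O(n^{-2})$, for all grid intervals $I$ and all polynomials $P$ of degree less than $q$,*
$$\ell_I(P)\le-\tfrac n2H_I^2(P,p_0)+c_0\log n\quad\text{if }0<P\le n\text{ on }I,\tag{4}$$
$$\ell_I(P)\ge-4n\chi_I^2(P)-c_0\log n\quad\text{if }2/n\le P\le n\text{ on }I.\tag{5}$$

*Proof* For a fixed continuous $u>0$, independence and $1+t\le e^t$ give
$$E_0e^{\ell_I(u)/2}\le e^{-nH_I^2(u,p_0)/2},\qquad E_0e^{-\ell_I(u)}\le e^{n\chi_I^2(u)}.$$
The polynomials bounded by $n$ on $I$ have a $1/(2n)$-net in the supremum norm with at most $(5n^2)^q$ elements. Shift its elements by $\pm1/(2n)$ and keep the positive functions. Each $P$ in (4) then has a bracket $P\le P^+\le P+1/n$, and each $P$ in (5) has a bracket $P-1/n\le P^-\le P$.

By Markov's inequality and a union bound, with probability $1-O(n^{-2})$ all these brackets, for all $I$, satisfy
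$$\ell_I(P^+)\le-nH_I^2(P^+,p_0)+(4q+8)\log n,\qquad \ell_I(P^-)\ge-n\chi_I^2(P^-)-(2q+4)\log n.$$
To conclude, use (3) together with $H_I^2(P,p_0)\le2H_I^2(P^+,p_0)+2/n$ and $\chi^2_I(P^-)\le4\chi_I^2(P)+2/n$. ∎

For an interval $V$, put $\mathcal D_V=\{\lambda:I_\lambda\subset V\}$ and $S_V=S\cap\mathcal D_V$. An index outside $\mathcal D_V$ has no parent in $\mathcal D_V$. Therefore changing a configuration on $\mathcal D_V$ changes neither the coefficients outside $\mathcal D_V$ nor the function $f$ outside $V$.

Call $\omega'$ a *$V$-modification* of $\omega$ if it agrees with $\omega$ outside $\mathcal D_V$, if $f'>0$ on $[0,1]$, and if $|\xi'_\lambda|\le n-1$ for $\lambda\in S'_V$. From here on, primes refer to $\omega'$ and do not denote derivatives. Define
$$R_V(\omega')=\log n\sum_{\lambda\in S'}\frac1{\delta_\lambda}\int_{I_\lambda\cap V}\frac1{f'+\delta_\lambda^\gamma}.$$

**Lemma 3** *There is a data-dependent set $\Omega_n$ with $E_0\Pi_n(\Omega_n^c)\lesssim n^{-2}$ such that every $\omega\in\Omega_n$ satisfies $f>0$, $F\lesssim1$, $\|f\|_\infty\lesssim2^J$ and*
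$$\ell_V(f')-\ell_V(f)+\sum_{\lambda\in S_V}w_\lambda(f)\le\big\{5+|S_V|+(\kappa+1+\Lambda)|S'_V|\big\}\log n+\Lambda R_V(\omega')\tag{6}$$
*for every grid interval $V$ and every $V$-modification $\omega'$.*

*Proof* We have $|\mathcal D|\lesssim2^J\le n/\log n$, so $\sum_Sn^{-|S|}\le e$. The configuration $S=\emptyset$ contributes $e^{-n}$ to the denominator of Bayes' formula, and $E_0\prod_ip(X_i)\le L^n$ for each density $p$. Hence, for $F_0\ge1$,
$$E_0\Pi_n(F>F_0)\le e\,(LF_0e^{1-F_0})^n.$$
This is at most $e^{1-n}$ for a suitable constant $F_0$. If $F\le F_0$, then (F1) on the cells of level $J$ gives $\|f\|_\infty\lesssim2^J$.

Let $\nu$ be the product over $\lambda\in\mathcal D$ of the measure giving mass one to "inactive" and density $\pi/n$ to active values. The posterior has a $\nu$-density proportional to $e^{-U}$, where
$$U(\omega)=-\ell_{[0,1]}(f)+\sum_{\lambda\in S}w_\lambda(f)-|S|\log n$$
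if $f>0$, and $U=\infty$ otherwise. Let $Y_V(\omega)$ be the integral of $e^{-U}$ over the coordinates in $\mathcal D_V$, with the others held fixed. These coordinates have total $\nu$-mass at most $e$. Conditioning on the others therefore gives
$$\Pi_n(e^{-U}<n^{-4}Y_V)\le en^{-4}.$$
Let $\Omega_n$ be the set on which $f>0$, $F\le F_0$ and $e^{-U}\ge n^{-4}Y_V$ for all grid intervals $V$.

Given a $V$-modification $\omega'$, increase each $\xi'_\lambda$, $\lambda\in S'_V$, by an amount in $[0,1/n]$. Since (1) is an average, $f'$ increases pointwise by an amount in $[0,1/n]$. No $w_\lambda$ increases, so by (3) $U$ increases by at most one. By (A3),
$$Y_V(\omega)\ge e^{-U(\omega')-1}n^{-(\kappa+2)|S'_V|}.$$
On $\Omega_n$ we obtain $U(\omega)\le U(\omega')+\{5+(\kappa+2)|S'_V|\}\log n$. Finally, as $f'=f$ outside $V$,
$$\sum_{\lambda\in S'}w_\lambda(f')-\sum_{\lambda\in S\setminus S_V}w_\lambda(f)\le\Lambda|S_V'|\log n+\Lambda R_V(\omega').$$
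Together these give (6). ∎

From now on the data satisfy Lemma 2, $\omega\in\Omega_n$, and $x\in[0,1]$ is fixed. All bounds are uniform in these choices.

For $a,b\ge0$ and $t>0$, the inequality $b+t\le2(a+t)+2(\sqrt a-\sqrt b)^2$ gives
$$\frac1{a+t}\le\frac2{b+t}+\frac{2(\sqrt a-\sqrt b)^2}{t^2}.$$
By the choice of $J$, $\sum_\lambda\delta_\lambda^{-1-2\gamma}\mathbf 1_{I_\lambda}\le2q/\tau_n$ almost everywhere. Thus, for any $\mathcal T\subset\mathcal D$, any interval $V$ and any $u,v\ge0$,
$$\sum_{\lambda\in\mathcal T}\frac{\log n}{\delta_\lambda}\int_{I_\lambda\cap V}\frac1{u+\delta_\lambda^\gamma}\le2\sum_{\lambda\in\mathcal T}\frac{\log n}{\delta_\lambda}\int_{I_\lambda\cap V}\frac1{v+\delta_\lambda^\gamma}+4qnH_V^2(u,v).\tag{7}$$

For $j\ge0$ put $W_j=[x-\delta_j,x+\delta_j]\cap[0,1]$ and $M_j=\max_{W_j}p_0$. Define
$$\beta_j=\frac{n\delta_j^{2\alpha+1}}{M_j+\delta_j^\alpha},\qquad b_j=\frac{\log n}{M_j+\delta_j^\gamma},\qquad \mathcal E_j=nH^2_{W_j}(f,p_0)+\sum_{\lambda\in S_{W_j}}\frac{\log n}{M_j+\delta_\lambda^\gamma}.$$
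Here $\beta_j$ measures the approximation error on $W_j$, and $b_j$ the cost of one active index of level $j$. Write $N_j=|S_{W_j}|$. Indices in $S_{W_j}$ have $\delta_\lambda\le2\delta_j$, so $N_j\le2\mathcal E_j/b_j$.

Since $|p_0(y)-p_0(z)|\le L|y-z|^{\min(\alpha,1)}\le L|y-z|^\gamma$, we have for $j\ge1$
$$p_0+\delta_j^\gamma\asymp M_j+\delta_j^\gamma\ \text{ on }W_{j-1},\qquad \log n\lesssim b_{j-1}\le b_j\lesssim b_{j-1},\qquad \beta_{j-1}\le2^{2\alpha+1}\beta_j.\tag{8}$$
For $V\subset W_j$, (7) with $u=p_0$ and $v=f$ yields
$$\sum_{\lambda\in S_V}\frac{\log n}{M_j+\delta_\lambda^\gamma}\lesssim\sum_{\lambda\in S_V}w_\lambda(f)+nH_V^2(f,p_0).\tag{9}$$

Let $j_*=j_*(x)$ be the smallest $j$ with $\beta_j\le b_j$. Because $\delta_j^{2\alpha+1}\le\tau_n\beta_j/b_j\le\delta_j^{\alpha+1+\gamma}$, it exists, is positive, and satisfies
$$\tfrac12\tau_n^{1/(\alpha+1+\gamma)}\le\delta_{j_*}\le\tau_n^{1/(2\alpha+1)}.\tag{10}$$
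As $\alpha>\gamma$, we have $J-j_*\to\infty$ uniformly. Minimality and (8) give $\beta_{j_*}\asymp b_{j_*}$.

**Lemma 4** *There is a constant $A$ such that $\mathcal E_{j_*}\le Ab_{j_*}$.*

*Proof* We shall prove that
$$\mathcal E_j\le2^{-2\alpha-2}\mathcal E_{j-1}+C(\beta_j+b_j),\qquad1\le j\le j_*.\tag{11}$$
Since $M_0\ge1$, we have $\mathcal E_0\le n(F+1)+|\mathcal D|\log n\lesssim n\lesssim\beta_0$. So (8), (11) and induction give $\mathcal E_j\lesssim\beta_j+b_j$, and the lemma follows.

Fix $j$ and a large constant $K$. Implied constants below do not depend on $K$.

*Step 1: a comparison polynomial.* There is a polynomial $g$ of degree less than $q$ with
$$4/n\le g\lesssim1\ \text{ on }W_{j-1},\qquad n\chi^2_{W_{j-1}}(g)\lesssim\beta_j+1.\tag{12}$$
Indeed, let $u=p_0+8/n$ and $\bar M=\max_{W_{j-1}}u$. If $\bar M\ge4qL(4\delta_j)^\alpha$, take $g$ from Lemma 1. Then $u/2\le g\le2u$, and
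$$\int_{W_{j-1}}\frac{(g-u)^2}{g}\lesssim\frac{\delta_j^{2\alpha+1}}{\bar M}\lesssim\frac{\beta_j}n,\qquad\int_{W_{j-1}}\frac{(u-p_0)^2}g\le\frac{16}n.$$
Otherwise take $g=\bar M$, for which $\chi^2_{W_{j-1}}(g)\lesssim\delta_j^{\alpha+1}\lesssim\beta_j/n$.

Let $g_\lambda$ denote the B-spline coefficients of $g$ at each level. They obey (1), and by (F2) $|g_\lambda|\lesssim1$ whenever $I_\lambda\subset W_{j-1}$.

*Step 2: where to join $g$ to $f$.* Let $m$ be the smaller of $J$ and the least integer with $2^{m-j}\ge K(N_{j-1}+1)$. For large $n$,
$$K\le2^{m-j}\le2K(N_{j-1}+1).$$

If $x-2\delta_j<0$, put $v_0=0$. Otherwise $[x-5\delta_j/3,\,x-4\delta_j/3]$ contains at least $c2^{m-j}$ non-overlapping blocks of $2q-2$ consecutive cells of level $m$, where $c=c(q)>0$. Discard two kinds of blocks.

- Discard those meeting $I_\lambda$ for an active $\lambda$ of level above $m$. Such an $I_\lambda$ lies in $W_{j-1}$ and meets at most three blocks. This removes none if $m=J$, and at most $3N_{j-1}\le3\cdot2^{m-j}/K$ otherwise.
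- Discard those lying within one block length of the real part of a complex zero of $g$. This removes $O(1)$ blocks.

For large $K$, at least $cK/2$ blocks remain. On each of them $f=f_m$, and factoring $g$ shows that $\max g\le2^{q-1}\min g$. One of them, say $Z$, satisfies
$$nH_Z^2(f,g)\lesssim K^{-1}nH^2_{W_{j-1}}(f,g)\lesssim K^{-1}(\mathcal E_{j-1}+\beta_j+1).\tag{13}$$
Let $v_0$ be its left endpoint.

Choose $v_1$ and a block on the right symmetrically, with $v_1=1$ and no block if $x+2\delta_j>1$. Put $V=[v_0,v_1]$, and let $V_0$ be the closure of $V$ with the blocks removed. Then $W_j\subset V_0\subset V\subset W_{j-1}$.

Suppose $\lambda$ is active and $I_\lambda$ meets the interior of $V$ without lying in $V$. Then $I_\lambda$ contains an endpoint of $V$ belonging to a block. So there are $O(1)$ such indices at each level, and none above level $m$. The knots of levels at most $j$ lie in $\delta_j\mathbb Z$. Consequently $f$ has at most
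$$(q+1)|S_V|+C(m-j+1)\tag{14}$$
polynomial pieces on $V$.

*Step 3: the modification.* Deactivate all of $S_V$. Then activate, with value $g_\lambda$, each $\lambda\in\mathcal D_V$ of level at most $m$ that has level $0$ or has a parent outside $\mathcal D_V$. By induction on the level, all indices in $\mathcal D_V$ of level at most $m$ now have coefficient $g_\lambda$.

Next, if the left block exists and $v_0=t\delta_m$, make the indices $\lambda=(m,t),\dots,(m,t+q-2)$ active with values $\max(\theta_\lambda,g_\lambda)$. Do the same symmetrically on the right. Call the result $\omega'$.

The set $S'_V$ has $O(1)$ indices at each level from $j-2$ to $m$, and no others. By (F2), their values are $O(2^J)=o(n)$. On $V$ we have $f'=f'_m$, and on $V_0$ we have $f'=g$.

Consider the left block $Z$; the right one is symmetric. Its first $q-1$ cells involve only indices $(m,i)$ with $i\le t+q-2$, so $f'\ge f$ there. Its last $q-1$ cells involve only indices with $i\ge t$, so $f'\ge g$ there. Thus $0<f'\le n$ on $V$, and $\omega'$ is a $V$-modification.

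Put $d=\sup_Z|f-g|$ and $g_Z=\min_Zg$. By (F2) and (F1),
$$|f'-f|,\ |f'-g|\le C_1d\ \text{ on }Z,\qquad H_Z^2(f,g)\gtrsim\frac{\delta_md^2}{g_Z+d}.$$
In particular,
$$H_Z^2(f',g)\lesssim\delta_m\min(d^2/g_Z,\,d)\lesssim H_Z^2(f,g).\tag{15}$$

*Step 4: the likelihood.* We claim that
$$\ell_Z(f')-\ell_Z(f)\ge-C\{nH_Z^2(f,g)+\beta_j+\log n\}.\tag{16}$$
If $C_1d\le g_Z/2$, then $f'\ge g/2\ge2/n$ on $Z$, and
$$\chi_Z^2(f')\lesssim\delta_md^2/g_Z+\chi_Z^2(g)\lesssim H_Z^2(f,g)+\chi_Z^2(g).$$
Applying (5) to $f'$ and (4) to $f$ on each cell gives (16).

If $C_1d>g_Z/2$, then $\delta_md\lesssim H_Z^2(f,g)$. By (3), at a cost of $O(n\delta_md)$ we may replace $f'$ by $f$ on the first half of $Z$ and by $g$ on the second half. The first half then contributes nothing to the difference. On the second half, (4), (5) and (12) give (16).

On $V_0$, (4), (5), (12) and (14) give
$$\ell_{V_0}(f')-\ell_{V_0}(f)\ge\tfrac n2H^2_{W_j}(f,p_0)-c_0(q+1)|S_V|\log n-C\{\beta_j+(m-j+1)\log n\}.\tag{17}$$

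*Step 5: the prior.* Apply (7) with $u=f'$ and $v=p_0$. Only $O(1)$ indices of $S'$ at each level $l\le m$ contribute, and none above level $m$. By (8), level $l$ contributes $O(2^{l-j}b_j)$ to the sum involving $p_0$ if $l\le j$, and $O(2^{\gamma(l-j)}b_j)$ if $l>j$. With (12), (13) and (15),
$$R_V(\omega')\lesssim2^{\gamma(m-j)}b_j+\beta_j+K^{-1}\mathcal E_{j-1}.$$
Also $|S'_V|\log n\lesssim(m-j+1)\log n\lesssim2^{\gamma(m-j)}b_j$.

Insert these bounds, (13), (16) and (17) into (6). By (A2),
$$\{c_0(q+1)+1\}|S_V|\log n\le\tfrac12\sum_{\lambda\in S_V}w_\lambda(f),$$
so the terms involving $|S_V|$ are absorbed on the left. Using (9) on $W_j$, we obtain
$$\mathcal E_j\lesssim\beta_j+2^{\gamma(m-j)}b_j+K^{-1}\mathcal E_{j-1}.$$
Since $\gamma<1$, there is a constant $C_K$ with
$$2^{\gamma(m-j)}\le\{2K(N_{j-1}+1)\}^\gamma\le K^{-1}N_{j-1}+C_K.$$
Moreover $N_{j-1}b_j\lesssim\mathcal E_{j-1}$. Taking $K$ large proves (11). ∎

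Lemma 4 controls the local Hellinger error and the number of active indices near $x$. To control derivatives we must also exclude very narrow B-splines.

**Lemma 5** *For all integers $0\le r<\alpha$, $|f^{(r)}(x)-p_0^{(r)}(x)|\lesssim\delta_{j_*}^{\alpha-r}$.*

*Proof* Write $j=j_*$, and drop the subscript $j$ from $W,M,\delta,\beta,b$. Lemma 4 and $\beta\asymp b$ give
$$|S_W|\le N:=\lceil2A\rceil,\qquad H^2_W(f,p_0)\lesssim\frac{\delta^{2\alpha+1}}{M+\delta^\alpha}.\tag{18}$$
Let $T$ be the Taylor polynomial of $p_0$ at $x$ of degree $k$. Then $|p_0-T|\le L\delta^\alpha$ on $W$.

*Step 1: a bound on one cell.* Let $Q\subset W$ be a cell of level $m$, where $j\le m\le J$, such that $f=f_m$ on at least half of $Q$. Put $d=\sup_Q|f_m-T|$. By (F1), either $d\lesssim\delta^\alpha$, or on a quarter of $Q$ we have both $|f-p_0|\gtrsim d$ and $f+p_0\lesssim M+\delta^\alpha+d$. In either case (18) gives
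$$d^2\lesssim2^{m-j}\delta^{2\alpha}\Big(1+\frac d{M+\delta^\alpha}\Big),\qquad\text{and hence}\qquad d\lesssim2^{m-j}\delta^\alpha.\tag{19}$$

*Step 2: no narrow B-splines near $x$.* Let $G$ be a large integer and $K_0=(N+2)G$. In this step implied constants do not depend on $G$, and $n$ is large depending on $G$. We claim that no active index of level above $j+K_0$ has an interval meeting $W_{j+1}$.

Suppose $\lambda_0$ is such an index. Then $\lambda_0\in S_W$, and $\mathcal E_j\le Ab$ implies $M+\delta_{\lambda_0}^\gamma\ge\delta^\gamma/A$. For large $G$ it follows that
$$M\ge\delta^\gamma/(2A).$$
Since $\gamma<\min(\alpha,1)$ and $\delta\to0$, we get $\delta^{\min(\alpha,1)}=o(M)$. Therefore $p_0\ge M/2$ on $W$, and
$$b\asymp\log n/M\asymp n\delta^{2\alpha+1}/M.$$

By (18) and the pigeonhole principle, there is $m\in\{j+G,j+2G,\dots,j+(N+1)G\}$ such that no index in $S_W$ has level in $(m,m+G]$. Take the union of the intervals $I_\lambda$ over $\lambda\in S_W$ of level above $m+G$. Its measure is at most $Nq2^{-G}\delta_m\le\delta_m/2$. Let $V$ be its connected component containing $I_{\lambda_0}$.

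Let $Q$ be a cell of level $m$ meeting $V$. For large $G$ we have $(q+2)\delta_m\le\delta/2$. So $Q$, and every $I_\lambda$ of level above $m$ meeting $Q$, lie in $W$. Hence $f=f_m$ on at least half of $Q$. Moreover, $S_V$ is exactly the set of active indices of level above $m$ whose intervals meet $V$.

Obtain $\omega'$ by deactivating $S_V$, so that $f'=f_m$ on $V$. The second bound in (19) gives $d=o(M)$. The first then gives
$$\sup_V|f'-p_0|^2\lesssim2^{m-j}\delta^{2\alpha}=o(M^2).$$
Thus $2/n\le M/4\le f'\le2M$ on $V$, and $\omega'$ is a $V$-modification. Since $|V|\lesssim2^{-G}\delta_m$,
$$n\chi_V^2(f')\lesssim2^{-G}\frac{n\delta^{2\alpha+1}}M\lesssim2^{-G}b,\qquad R_V(\omega')\lesssim\frac{\log n}M\sum_{l\le m}\frac{|V|}{\delta_l}\lesssim2^{-G}b.$$

On $V$, the function $f'$ has at most two polynomial pieces, and $f$ has at most $(q+1)|S_V|+2$. Also $S'_V=\emptyset$ and $|S_V|\ge1$. So (4), (5) and (6) give
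$$\tfrac n2H_V^2(f,p_0)+\sum_{\lambda\in S_V}w_\lambda(f)\le C2^{-G}b+\{c_0(q+5)+6\}|S_V|\log n.$$
As $c_0(q+5)+6\le4(q+4)^2\le\Lambda/2$, the last term is at most half of the sum on the left. By (9),
$$b\le\frac{\log n}{M+\delta_{\lambda_0}^\gamma}\lesssim2^{-G}b.$$
This is false for a sufficiently large constant $G$, which proves the claim.

*Step 3: derivatives.* Fix such a $G$ and put $m=j+K_0$, which is at most $J$ for large $n$. Any cell $Q$ of level $m$ containing $x$ lies in $W_{j+1}$, so $f=f_m$ on $Q$. By (19), $\sup_Q|f-T|\lesssim\delta^\alpha$. By (F1),
$$|f^{(r)}(x)-T^{(r)}(x)|\lesssim\delta_m^{-r}\delta^\alpha\lesssim\delta^{\alpha-r}.$$
Since $T^{(r)}(x)=p_0^{(r)}(x)$, the lemma follows. ∎

*Proof (Theorem 1)* On the event of Lemma 2 and for $\omega\in\Omega_n$, Lemma 5 holds at every $x$. With (10), it gives $\|f^{(r)}-p_0^{(r)}\|_\infty\lesssim\epsilon_{n,r}$ for all $r<\alpha$. In particular $|F-1|\lesssim\epsilon_{n,0}$. Hence
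$$p^{(r)}-p_0^{(r)}=F^{-1}(f^{(r)}-p_0^{(r)})+(F^{-1}-1)p_0^{(r)}\tag{20}$$
is uniformly $O(\epsilon_{n,r})$. Lemmas 2 and 3 bound the expected exceptional posterior probability by $O(n^{-2})$. This bound is summable, which gives almost sure convergence. ∎

*Proof (Theorem 2)* For $x\in\mathcal Z_s$, Taylor's theorem gives $M_j\lesssim\delta_j^{\min(s,\alpha)}$. At $j=j_*$,
$$1\ge\beta_j/b_j\gtrsim\tau_n^{-1}\delta_j^{2\alpha+1+\gamma-\min(s,\alpha)}.$$
Insert the resulting bound for $\delta_{j_*}$ into Lemma 5. For $r<s$, the last term of (20) vanishes at $x$, and the result follows. ∎

*Proof (Proposition 1)* Consider a B-spline with equally spaced knots whose support has midpoint $z$. Its coefficient in the expansion of $p_0$ is $12(z-1/2)^2-qh^2$. For small $h$, one such B-spline has $|z-1/2|\le h/2$, and its coefficient is at most $(3-q)h^2\le-h^2$. If $p$ has nonnegative coefficients, (F2) applied to $p-p_0$ gives $\|p-p_0\|_\infty\gtrsim h^2$.

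Now let $\log p$ be a spline. Choose an interval $Q$ of length $h/2$ with an endpoint at $1/2$ and no knot in its interior. We may suppose that $\|p-p_0\|_\infty\le h^2/4$. Then $1/2\le p/h^2\le4$ on the half of $Q$ farther from $1/2$. By (F1), the polynomial $\log(p/h^2)$ is bounded on all of $Q$ by a constant depending only on $q$. Therefore $p(1/2)\gtrsim h^2$, while $p_0(1/2)=0$. ∎
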